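# The Privacy of Consensus: A Sharp Noise Threshold for Decentralized Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized Consensus-Based Optimization (CBO), each unit of a network evaluates its own loss at $M$ agents in $\mathbb R^d$ and discloses only their Gibbs-weighted mean. We determine when this protects the $n$ records held by the unit. Let $\alpha$ be the inverse temperature, and let the oracle noise be symmetric and log-concave with tails of exponential scale $b$. If $\alpha b\le1$, which includes exact evaluations and Gaussian noise of any variance, the first message of a large swarm identifies the local objective up to a constant. If $\alpha b>1$, the unmodified algorithm is differentially private uniformly in $M$, even if the agents' positions are public and all other units collude. The privacy loss of one message is then of order $\sqrt d/(n(b-1/\alpha))$, which is sharp up to logarithms. Below the threshold, we find the exact power of $M$ at which the number of records must grow. The proof rests on an inequality for linear measurements of independent heavy-tailed weights. Finally, with Laplace noise and weak diffusion, the scheme is private over an infinite run and converges near the global minimizer, using a number of records polynomial in $d$.

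## 1 Introduction

Consensus-based optimization (CBO) searches for the global minimizer of a nonconvex function with a swarm of agents attracted by their own Gibbs-weighted mean, the *consensus point*. It was proposed by Pinnau, Totzeck, Tse and Martin [21]. Its convergence theory goes back to Carrillo, Choi, Totzeck and Tse [9] and to Fornasier, Klock and Riedl [17]. The theory now covers componentwise diffusion [11], the time-discrete algorithm [8], noisy evaluations [4], federated learning [10], and the link with evolution strategies [16].

Bellavia, Fornasier, Malaspina and Roith [3] recently introduced a server-free version, in which each unit runs its own swarm and gossips about its consensus point. One of their main motivations is privacy. The units send neither gradients nor function values, and the authors argue that the construction itself therefore protects local data. They do not prove this, and we know of no privacy guarantee for CBO.

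The standard tools of differential privacy [14] do not settle the question. One can add noise to each of the $M$ evaluations and apply a composition theorem. The privacy loss then grows like $\sqrt M$, while global convergence in general requires exponentially many agents in $d$. Bounds independent of $M$ are classical when only the best candidate is released, as in report-noisy-max [14], the exponential mechanism [19] and private selection [18]. The case of the best $k$ candidates is treated in [22]. A consensus point, however, depends continuously on all $M$ values, and averaging tends to remove the noise that was meant to hide them.

In this paper we show that the outcome is decided by the product of the inverse temperature $\alpha$ and the tail scale $b$ of the oracle noise. Suppose that each unit holds $n$ records.

1. If $\alpha b\le1$, a neighbour can recover the local objective, up to a constant, from the first message of a large swarm (Theorem 2.5).
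2. If $\alpha b>1$, the scheme of [3] is differentially private for every swarm size. For a bounded loss, one message costs
$$\varepsilon\ \approx\ \frac{\sqrt d}{n\,(b-1/\alpha)}$$
up to logarithms in $d$ and $1/\delta$ (Theorem 3.4). This order cannot be improved (Theorem 3.6). For contracting swarms and a Lipschitz loss, the cost of the whole infinite run is finite.
3. For $b>0$, the number of records needed for privacy grows like $M^{\min\{1/2,\,(1-\alpha b)_+\}+o(1)}$ (Theorem 3.7).
4. Privacy is compatible with global convergence, with $n$ of order $d^{3/2}/\varepsilon$ up to logarithms (Corollary 4.3).

The threshold is the freezing transition of the random energy model [13, 5]. For $\alpha b\le1$ the noise in the weights averages out. For $\alpha b>1$ a few agents carry most of the weight. This alone does not give privacy, because the lighter agents are still visible in an exactly transmitted vector. Our main step is to show that about $d$ agents absorb the effect of any small change in all the others, whatever their positions (Proposition 3.3). We represent the score of a marginal by a suitable vector field, an idea used by Artstein, Ball, Barthe and Naor [1]. Moments are controlled by a differential inequality in the manner of Stein's method [12].

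Randomness already present in an algorithm is known to give privacy for Gaussian projections [7], stable sketches [26] and zeroth-order gradient estimators [25]. Reconstruction from messages is studied for distributed gradient methods in [25], and the privacy of collaborative Bayesian optimization in [23]. These works do not concern Gibbs-weighted means.

**Organisation of the paper.** Section 2 presents the scheme and the privacy model, and proves leakage below the threshold. Section 3 proves privacy above it, together with the matching lower bounds. Section 4 treats global convergence of the private scheme.

### 1.1 Notation

Superscripts label agents and units, and the subscript $k$ counts iterations. For vectors, $\|\cdot\|$ is the Euclidean norm and $\odot$ is the componentwise product. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Diameters and Lipschitz constants on $\mathbb R^d$ refer to the maximum norm. We write $\lesssim$ for an inequality up to a universal constant.

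We repeatedly use the following inequality [24]. For martingale differences $Y_j$ and $p\ge2$,
$$\Big\|\sum_jY_j\Big\|_{L^p}^2\le(p-1)\sum_j\|Y_j\|_{L^p}^2.\tag{1.1}$$

## 2 Decentralized CBO with local data

Unit $i\in\{1,\dots,N\}$ holds a list $\mathcal T_i$ of $n$ records. Given a loss $\mathcal L$, its local objective is
$$f_i(x)=\frac1n\sum_{z\in\mathcal T_i}\mathcal L(x,z),\qquad x\in\mathbb R^d.$$

**Assumption 2.1.** The oracle of unit $i$ returns $f_i(x)+\Xi$, with an independent copy of $\Xi$ at each evaluation. Either $\Xi=0$, or $\Xi$ has a symmetric log-concave density $\varphi$.

We define the *tail scale* $b$ by letting $1/b$ be the Lipschitz constant of $\log\varphi$ on $\mathbb R$. We set $b=0$ if there is no such constant or if $\Xi=0$. Thus $b$ is the usual scale of Laplace or logistic noise, while $b=0$ for Gaussian or bounded noise. For $\alpha\in(0,\infty)$, put
$$a=\frac1{\alpha b}\in(0,\infty],\qquad w=e^{-\alpha\Xi}.$$
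By concavity and symmetry, the slope of $\log\varphi$ tends to $1/b$ at $-\infty$. Hence $\mathbb E[w^\theta]<\infty$ for $0<\theta<a$. If $b>0$, the tail $\mathbb P(w>t)$ is regularly varying with index $-a$.

### 2.1 The scheme and the privacy model

**Assumption 2.2.** The mixing matrix $W\in\mathbb R^{N\times N}$ is symmetric and doubly stochastic, and its positive entries define a connected graph.

Unit $i$ holds $M$ agents $X^\ell$, $\ell\in\mathcal M_i$, initially i.i.d. with law $\rho_0$. It also holds a tracking variable $Z^i$, which it sends to its neighbours. For $\lambda\in(0,1)$ and $\sigma>0$, the scheme of [3] is
$$\begin{aligned}
X^\ell_{k+1}&=X^\ell_k-\lambda(X^\ell_k-Z^i_k)+\sigma(X^\ell_k-\widehat C^i_k)\odot\xi^\ell_k,\qquad \ell\in\mathcal M_i,\\
Z^i_{k+1}&=\sum_jW_{ij}Z^j_k+\widehat C^i_{k+1}-\widehat C^i_k,\qquad Z^i_0=\widehat C^i_0.
\end{aligned}\tag{2.1}$$
The $\xi^\ell_k$ are standard Gaussian vectors, and
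$$\widehat C^i_k=\frac{\sum_{\ell\in\mathcal M_i}X^\ell_k\exp(-\alpha(f_i(X^\ell_k)+\Xi^\ell_k))}{\sum_{\ell\in\mathcal M_i}\exp(-\alpha(f_i(X^\ell_k)+\Xi^\ell_k))}.$$
All initial positions, Gaussian vectors and oracle noises are independent.

Let $d^i_k$ be the diameter of the swarm of unit $i$. Since $\widehat C^i_k$ is a convex combination of its agents, subtracting the updates of two agents gives, as in [3, Lemma 2.6],
$$d^i_{k+1}\le\Big(1-\lambda+2\sigma\max_{\ell\in\mathcal M_i}\|\xi^\ell_k\|_\infty\Big)d^i_k.\tag{2.2}$$

The *view of unit $i$ over $K$ rounds* consists of $\widehat C^i_0,\dots,\widehat C^i_{K-1}$ and all the randomness except the oracle noise of unit $i$. Together with the other units' data, it determines all positions and messages of these rounds.

**Definition 2.3.** The scheme is *$(\varepsilon,\delta)$-private for $K\le\infty$ rounds* if the following holds for all $i$ and all data. Whenever one record of $\mathcal T_i$ is replaced, the two laws $\mathbb P,\mathbb P'$ of the view satisfy $\mathbb P'(E)\le e^\varepsilon\mathbb P(E)+\delta$ for every event $E$.

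Our guarantees hold for this full view. Our negative results use only the first message $Z^i_0$, which every neighbour receives.

### 2.2 Leakage below the threshold

**Lemma 2.4.** Let $\alpha b\le1$ and let $w_1,\dots,w_M$ be independent copies of $w$. Then $\max_\ell w_\ell/\sum_\ell w_\ell\to0$ in probability as $M\to\infty$.

*Proof.* By O'Brien's theorem [20], the conclusion holds if $t\mapsto\mathbb E[w1_{w\le t}]$ is slowly varying. For $a>1$ this follows from $\mathbb E[w]<\infty$. For $a=1$, the function $\int_0^t\mathbb P(w>s)\,ds$ is slowly varying and $t\,\mathbb P(w>t)$ is negligible relative to it [6, Proposition 1.5.9a]. The truncated mean is their difference. ∎

**Theorem 2.5.** Let Assumption 2.1 hold with $\alpha b\le1$. Suppose that records belong to a finite set, that each $\mathcal L(\cdot,z)$ is continuous and nonnegative, and that $\rho_0=\mathcal N(x_0,\varsigma^2I)$. For almost every $x_0$ there is a map from $\mathbb R^d$ to lists of $n$ records with the following property. For every $\mathcal T_i$, with probability tending to one as $M\to\infty$, it sends $Z^i_0$ to a list whose objective differs from $f_i$ by a constant.

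*Proof.* Put $\pi_\ell=w_\ell/\sum_jw_j$. Then
$$Z^i_0=\frac{\sum_\ell\pi_\ell X_0^\ell e^{-\alpha f_i(X_0^\ell)}}{\sum_\ell\pi_\ell e^{-\alpha f_i(X_0^\ell)}}.$$
The $\pi_\ell$ are independent of the positions. Conditionally on them, numerator and denominator have variance $O(\max_\ell\pi_\ell)$. Lemma 2.4 therefore gives, in probability,
$$Z^i_0\longrightarrow x_0+\varsigma^2\nabla\log U_{f_i}(x_0),\qquad U_f(x)=\mathbb E\big[e^{-\alpha f(x+\varsigma\xi)}\big].\tag{2.3}$$

The function $U_f$ is positive and real analytic. Suppose that the limits for two objectives $f,f'$ agree on a set of $x_0$ of positive measure. Then $U_f=cU_{f'}$ for some $c>0$. Gaussian convolution is injective on bounded continuous functions, so $f-f'$ is constant.

There are finitely many lists. Hence, for almost every $x_0$, objectives that differ by a nonconstant function have different limits. It suffices to return a list whose limit is closest to $Z_0^i$. ∎

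**Remark 2.6.** By (2.3), the message of a large swarm discloses the gradient of a smoothed local objective. If the losses $\mathcal L(\cdot,z)$ and the constant function are linearly independent, the theorem recovers all of $\mathcal T_i$ up to order. As soon as two losses differ by a nonconstant function, no guarantee with $\varepsilon<\infty$ and $\delta<1$ holds for all $M$. The reconstruction is by exhaustive search, and we do not claim that it is efficient.

## 3 Privacy above the threshold

### 3.1 Linear measurements of heavy-tailed weights

In this subsection $a\in(0,\infty)$, and $u=(u_1,\dots,u_M)$ has i.i.d. entries with a positive density $g$ whose logarithm is $a$-Lipschitz. We write $\psi=-(\log g)'$, so that $|\psi|\le a$. Fix $h\in[-1,1]^M$ and nonzero vectors $v_1,\dots,v_M$ spanning $\mathbb R^D$. Define
$$T=\sum_\ell e^{u_\ell}v_\ell,\qquad \mathcal R=\sum_\ell h_\ell\psi(u_\ell).$$
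The variable $\mathcal R$ is the score of $u$ for a shift in direction $h$, and it can be of order $a\sqrt M$. An observer who sees only $T$ has the score $\mathbb E[\mathcal R\mid T]$. This is the quantity we bound.

Let $\Sigma(u)=\sum_\ell e^{2u_\ell}v_\ell v_\ell^\top$, and let $\Pi=\Pi(u)$ be the orthogonal projection of rank $D$ with entries
$$\Pi_{j\ell}=e^{u_j+u_\ell}\,v_j^\top\Sigma(u)^{-1}v_\ell.$$
Its diagonal entries, the leverage scores $\tau_\ell\in(0,1]$, satisfy $\sum_\ell\tau_\ell=D$ and $\sum_j\Pi_{j\ell}^2=\tau_\ell$. Write $\partial_\ell=\partial/\partial u_\ell$, and let $E_\ell$ be the projection onto coordinate $\ell$. Direct differentiation gives
$$\partial_\ell\Pi=E_\ell\Pi+\Pi E_\ell-2\Pi E_\ell\Pi.\tag{3.1}$$

When $D=1$ and all $v_\ell$ and $h_\ell$ equal $1$, the quantity $\|\Pi h\|^2$ is the effective sample size of the weights. The next lemma bounds it in general.

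**Lemma 3.1.** Let $p\ge2$.

(i) Let $\theta\in[1,2]$ with $\theta>a$, and put $\kappa=8M^{1-1/\theta}/(\theta-a)$. Then $\big\|\,\|\Pi h\|^2\big\|_{L^p}\lesssim\kappa^2(D+p)$.

(ii) The variable $Q=\sum_\ell\tau_\ell^a$ satisfies $\|Q\|_{L^p}\lesssim D+p$.

*Proof.* Suppose that $Y,\eta_1,\dots,\eta_M$ are nonnegative bounded Lipschitz functions of $u$ such that, for some $c>0$ and almost everywhere,
$$\sum_\ell(\partial_\ell\eta_\ell-a\eta_\ell)\ge c\,(Y-5D),\qquad\sum_\ell\eta_\ell\,\partial_\ell Y\ge-2cY.\tag{3.2}$$
Integration by parts gives $\mathbb E[\partial_\ell H]=\mathbb E[\psi(u_\ell)H]$ for bounded Lipschitz $H$. We apply it to $H=\eta_\ell e^{sY}$ and sum over $\ell$. For $0\le s\le1/4$, this yields
$$\mathbb E\big[e^{sY}(Y/2-5D)\big]\le0.$$
Thus $\frac d{ds}\log\mathbb E[e^{sY}]\le10D$ on this interval. It follows that $\mathbb P(Y>10D+t)\le e^{-t/4}$, and so $\|Y\|_{L^p}\le10D+4p$. It remains to verify (3.2) in the two cases.

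For (i), put
$$y=\Pi h,\qquad Y=\|y\|^2/\kappa^2,\qquad\eta_\ell=\min\{|y_\ell|/\kappa,1\}^\theta,$$
and note that $\kappa\ge4$. By (3.1),
$$\partial_\ell y_\ell=y_\ell+\tau_\ell(h_\ell-2y_\ell),\qquad\partial_\ell\|y\|^2=2y_\ell(h_\ell-y_\ell).$$
Where $|y_\ell|<\kappa$, we get $\partial_\ell\eta_\ell\ge\theta\eta_\ell-6\tau_\ell$. Elsewhere, $\partial_\ell\eta_\ell=0\ge\theta\eta_\ell-2y_\ell^2/\kappa^2$. Hence
$$\sum_\ell(\partial_\ell\eta_\ell-a\eta_\ell)\ge(\theta-a)\sum_\ell\eta_\ell-6D-2Y.\tag{3.3}$$
Since $\Pi$ is a projection, $\|y\|^2=h^\top y\le\sum_\ell|y_\ell|$. Splitting this sum at $\kappa$ and using Hölder's inequality, we find
$$\|y\|^2\le\kappa M^{1-1/\theta}\Big(\sum_\ell\eta_\ell\Big)^{1/\theta}+\frac{\|y\|^2}{\kappa}.$$
Therefore $\sum_\ell\eta_\ell\ge(4Y/(\theta-a))^\theta$, and so $(\theta-a)\sum_\ell\eta_\ell\ge4Y^\theta\ge4Y-4$. The right side of (3.3) is then at least $2Y-10D$. Moreover, since $\eta_\ell\le\min\{|y_\ell|/\kappa,1\}$,
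$$\sum_\ell\eta_\ell\,\partial_\ell Y\ge-\frac2{\kappa^2}\sum_\ell\eta_\ell\,(|y_\ell|+y_\ell^2)\ge-3Y.$$
This proves (3.2) with $c=2$.

For (ii), take $Y=Q$ and $\eta_\ell=\tau_\ell^a\le1$. By (3.1),
$$\partial_\ell\tau_j^a=2a\,\tau_j^a\big(1_{j=\ell}-\Pi_{j\ell}^2/\tau_j\big),$$
which is bounded. Consequently
$$\sum_\ell(\partial_\ell\eta_\ell-a\eta_\ell)\ge aQ-2aD,\qquad\sum_\ell\eta_\ell\,\partial_\ell Q\ge-2a\sum_j\tau_j^{a-1}\sum_\ell\Pi_{j\ell}^2=-2aQ.$$
This proves (3.2) with $c=a$. ∎

We next replace $\mathcal R$ by a smaller variable with the same conditional expectation. To keep independence, we compute the projection at a blurred copy of $u$.

Let $p\ge2$, and let $\omega\ge1$ satisfy $a\omega\le2$. Let $\zeta_1,\dots,\zeta_M$ be i.i.d., independent of $u$, with density proportional to $(1-t^2)^{2p}$ on $(-1,1)$. Set
$$\tilde u=u-\omega\zeta,\qquad V_\ell=e^{u_\ell-\tilde u_\ell}\in[e^{-\omega},e^\omega].$$

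**Lemma 3.2.** Let $I\subset\{1,\dots,M\}$ be determined by $\tilde u$, and put $A=\Pi(\tilde u)\operatorname{diag}(h_\ell1_{\ell\notin I})$. Then
$$\big\|\mathbb E[\mathcal R\mid T]\big\|_{L^p}\lesssim\frac{p^{3/2}}\omega\big\||I|^{1/2}\big\|_{L^p}+p^{3/2}e^\omega\big\|\,\|AV\|\,\big\|_{L^p}+p^2e^{2\omega}\big\|\,\|A\|_F\big\|_{L^p}.$$

*Proof.* Write $\tilde{\mathbb E}$ for expectation given $\tilde u$. Under it the $\zeta_\ell$ are independent, with densities proportional to $g(\tilde u_\ell+\omega t)(1-t^2)^{2p}$. These vanish at $\pm1$ and are at most $e^4$ times the unconditional density. Define
$$\tilde\psi_\ell=\psi(u_\ell)+\frac{4p\,\zeta_\ell}{\omega(1-\zeta_\ell^2)},\qquad\Psi_\ell=\frac{\tilde\psi_\ell+1}{V_\ell}.$$
For $H$ of class $C^1$, integration by parts in $u_\ell$ at fixed $\tilde u$ gives
$$\tilde{\mathbb E}[\partial_\ell H]=\tilde{\mathbb E}[\tilde\psi_\ell H],\qquad\tilde{\mathbb E}[V_\ell^{-1}\partial_\ell H]=\tilde{\mathbb E}[\Psi_\ell H].\tag{3.4}$$
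In particular, $\tilde\psi_\ell$ and $\Psi_\ell$ are conditionally centred, and $\tilde{\mathbb E}[\Psi_\ell V_\ell]=1$. The inequality $(1-t^2)^2\ge1-2t^2$ shows that $\mathbb E[(1-\zeta_\ell^2)^{-p}]\le\sqrt2$. Hence the conditional norms satisfy
$$\|\tilde\psi_\ell\|_{L^p}\lesssim p/\omega,\qquad\|\Psi_\ell\|_{L^p}\lesssim pe^\omega.\tag{3.5}$$

Put $\tilde v_\ell=e^{\tilde u_\ell}v_\ell$. Then $T=\sum_\ell V_\ell\tilde v_\ell$ and $\tilde v_\ell=\sum_j\Pi_{j\ell}(\tilde u)\,\tilde v_j$. For a smooth compactly supported function $\Phi$, it follows that
$$\sum_{\ell\notin I}h_\ell\,\partial_\ell[\Phi(T)]=\sum_j(AV)_j\,V_j^{-1}\,\partial_j[\Phi(T)].$$
We apply the first identity in (3.4) on the left, and the second with $H=(AV)_j\Phi(T)$ on the right. This gives $\tilde{\mathbb E}[\Phi(T)\sum_\ell h_\ell\tilde\psi_\ell]=\tilde{\mathbb E}[\Phi(T)\mathcal S]$, where
$$\mathcal S=\sum_{\ell\in I}h_\ell\tilde\psi_\ell+\sum_{j,\ell}A_{j\ell}\Psi_jV_\ell-\operatorname{tr}A.$$
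By the symmetry of $\zeta_\ell$, we have $\mathbb E[\tilde\psi_\ell\mid u]=\psi(u_\ell)$. Thus $\mathbb E[\mathcal R\mid T]=\mathbb E[\mathcal S\mid T]$, and it suffices to bound $\|\mathcal S\|_{L^p}$.

Let $\bar V=\tilde{\mathbb E}[V]$ and $V^\circ=V-\bar V$, so that $|V^\circ_\ell|\le e^\omega$. Then
$$\mathcal S=\sum_{\ell\in I}h_\ell\tilde\psi_\ell+\sum_j(A\bar V)_j\Psi_j+\sum_jA_{jj}(\Psi_jV_j^\circ-1)+\sum_{j\ne\ell}A_{j\ell}\Psi_jV_\ell^\circ.$$
Given $\tilde u$, each of the first three sums has independent centred terms. By (1.1) and (3.5), their conditional $L^p$ norms are at most constant multiples of
$$p^{3/2}\omega^{-1}|I|^{1/2},\qquad p^{3/2}e^\omega\|A\bar V\|,\qquad p^{3/2}e^{2\omega}\|A\|_F.$$
Split the last sum into $j>\ell$ and $j<\ell$. Each part is a martingale in the larger index. Applying (1.1) to the outer sum and then to the inner sum gives the bound $p^2e^{2\omega}\|A\|_F$, up to a constant. Finally, use $\|A\bar V\|\le\tilde{\mathbb E}\|AV\|$ and integrate over $\tilde u$. ∎

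The two lemmas give the central estimate. For $a<1$ we may take $\theta=1$, and the bound then does not depend on $M$.

**Proposition 3.3.** For $p\ge2$ and $\theta\in[1,2]$ with $\theta>a$,
$$\big\|\mathbb E[\mathcal R\mid T]\big\|_{L^p}\lesssim\frac a{\theta-a}\,M^{1-1/\theta}\sqrt D\;p^2\log(D+p).$$

*Proof.* Suppose first that $a\ge1/(4\log(D+p))$. Take $\omega=1$ and $I=\emptyset$ in Lemma 3.2. Then $\|A\|_F\le\sqrt D$. Put $t=\sum_\ell h_\ell e^{u_\ell}v_\ell$. Since $\Sigma(u)\preceq e^2\Sigma(\tilde u)$,
$$\|AV\|^2=t^\top\Sigma(\tilde u)^{-1}t\le e^2\,t^\top\Sigma(u)^{-1}t=e^2\|\Pi(u)h\|^2.$$
Lemma 3.1(i) gives the bound $\kappa p^2\sqrt D$, up to a constant. The claim follows from $1\le4a\log(D+p)$.

Suppose now that $a<1/(4\log(D+p))$, so that $a<1/4$. Take $\omega=1/a$. The density of $\tilde u_\ell$ is a mixture of translates of $g$, so its logarithm is also $a$-Lipschitz. Lemma 3.1(ii) therefore applies to $\tilde Q=\sum_\ell\tilde\tau_\ell^a\ge1$, where $\tilde\tau_\ell=\Pi_{\ell\ell}(\tilde u)$. Choose
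$$\tau_*=(e^{3/a}\tilde Q)^{-4},\qquad I=\{\ell:\tilde\tau_\ell\ge\tau_*\}.$$
Then
$$|I|\le\tau_*^{-a}\tilde Q=e^{12}\tilde Q^{1+4a},\qquad\sum_{\ell\notin I}\tilde\tau_\ell^{1/2}\le\tau_*^{1/4}\tilde Q=e^{-3/a}.$$
Column $\ell$ of $A$ vanishes for $\ell\in I$, and otherwise has norm at most $\tilde\tau_\ell^{1/2}$. Hence $\|A\|_F\le e^{-3/a}$ and $\|AV\|\le e^{-2/a}$. Lemma 3.2 now gives
$$\big\|\mathbb E[\mathcal R\mid T]\big\|_{L^p}\lesssim ap^{3/2}(D+p)^{1/2+2a}+p^2e^{-1/a}\lesssim ap^2\sqrt D,$$
because $(D+p)^{2a}\le e^{1/2}$. This implies the claim. ∎

The proposition also holds if the $v_\ell$ do not span $\mathbb R^D$, by restriction to their span.

### 3.2 Privacy of the scheme

For $\delta\in(0,1/4]$, define
$$p=\log(2/\delta),\qquad\Lambda=p^{5/2}\log(d+p),\qquad\vartheta_p=1-\lambda+2\sigma\big(\sqrt{2\log(2Md)}+\sqrt p\big).$$
The condition $\vartheta_p<1$ is an $L^p$ analogue of the consensus condition in [3]. The following theorem is our main result.

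**Theorem 3.4.** There is a universal constant $c_1$ with the following property. Let Assumption 2.1 hold with $\alpha b>1$, and let $\varepsilon\in(0,1]$.

(i) Suppose that $\mathcal L$ takes values in $[0,1]$. For all $M,N,W,\lambda,\sigma$ and $\rho_0$, the scheme (2.1) is $(\varepsilon,\delta)$-private for $K$ rounds if
$$\varepsilon\ge c_1\Lambda\,\frac{\sqrt{dK}}{n\,(b-1/\alpha)}.$$

(ii) Suppose that each $\mathcal L(\cdot,z)$ is $G$-Lipschitz, that $\rho_0$ is supported in $[-R,R]^d$, and that $\vartheta_p<1$. The scheme is $(\varepsilon,\delta)$-private for infinitely many rounds if
$$\varepsilon\ge c_1\Lambda\,\frac{GR\sqrt d}{n\,(b-1/\alpha)\sqrt{1-\vartheta_p}}.$$

*Proof.* Let $f_i'$ be the objective after one record is replaced. Let $\mathcal F_0$ be generated by all the randomness except the oracle noise of unit $i$. Let $\mathcal F_{k+1}$ be generated by $\mathcal F_k$ and $\widehat C_k^i$. The positions at round $k$ are $\mathcal F_k$-measurable, through maps that do not involve $\mathcal T_i$.

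Let $\Delta_k$ be half the oscillation of $f'_i-f_i$ over the swarm of unit $i$. We can write
$$f_i'(X^\ell_k)-f_i(X^\ell_k)=c_k+\Delta_kh_{k,\ell},\qquad|h_{k,\ell}|\le1.$$
For $s\in[0,1]$, let $\mathbb P_s$ be the law of the run in which the oracle of unit $i$ returns $f_i(X_k^\ell)+s\Delta_kh_{k,\ell}+\Xi^\ell_k$. The common term $c_k$ does not affect a consensus point. Thus $\mathbb P_0$ and $\mathbb P_1$ induce the two laws of the view.

We have $\Delta_k\le\bar\Delta_k$ for an $\mathcal F_0$-measurable variable $\bar\Delta_k$. In case (i), take $\bar\Delta_k=1/n$. In case (ii), $\Delta_k\le Gd_k^i/n$, and we iterate (2.2). The maximum in (2.2) exceeds $\sqrt{2\log(2Md)}+t$ with probability at most $e^{-t^2/2}$. Its $L^p$ norm is therefore at most $\sqrt{2\log(2Md)}+\sqrt p$. By independence,
$$\|\bar\Delta_k\|_{L^p}\le2GR\,\vartheta_p^k/n.$$

Fix $K<\infty$ and $E\in\mathcal F_K$. Given $\mathcal F_0$, the joint density of the oracle values is a product of translates of $\varphi$, and it is absolutely continuous in $s$. Its logarithmic derivative is $\sum_{k<K}\mathcal R_k$, where
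$$\mathcal R_k=-\Delta_k\sum_{\ell\in\mathcal M_i}h_{k,\ell}\,(\log\varphi)'(\Xi^\ell_k).$$
Since $|\mathcal R_k|\le M\bar\Delta_k/b$, Fubini's theorem shows that $s\mapsto\mathbb P_s(E)$ is absolutely continuous, with derivative $\mathbb E_s[1_E\sum_k\mathcal R_k]$.

The later part of the view depends on the oracle noise of round $k$ only through $\widehat C^i_k$. In this derivative we may therefore replace $\mathcal R_k$ by
$$\mathcal S_k=\mathbb E_s[\mathcal R_k\mid\mathcal F_{k+1}].$$
These variables are martingale differences, because $\mathbb E[(\log\varphi)'(\Xi)]=0$.

Conditionally on $\mathcal F_k$, we apply Proposition 3.3 with $\theta=1$, $D=d+1$ and
$$u_\ell=-\alpha\Xi_k^\ell,\qquad v_\ell=e^{-\alpha(f_i(X_k^\ell)+s\Delta_kh_{k,\ell})}\,(X_k^\ell,1).$$
The consensus point is a function of $T$, and $\mathcal R_k=-\alpha\Delta_k\mathcal R$. Since $\alpha a/(1-a)=1/(b-1/\alpha)$, Jensen's inequality and (1.1) give, uniformly in $s$,
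$$\Big\|\sum_{k<K}\mathcal S_k\Big\|_{L^p}\le B,\qquad B\lesssim\frac{\Lambda\sqrt d}{b-1/\alpha}\Big(\sum_{k<K}\|\bar\Delta_k\|_{L^p}^2\Big)^{1/2}.$$
For $c_1$ large enough, either hypothesis implies $eB\le\varepsilon$. By Hölder's inequality,
$$\Big|\frac d{ds}\mathbb P_s(E)\Big|\le B\,\mathbb P_s(E)^{1-1/p}\le eB\big(\mathbb P_s(E)+e^{-p}\big).$$
Grönwall's lemma now yields
$$\mathbb P_1(E)\le e^\varepsilon\mathbb P_0(E)+(e^\varepsilon-1)\delta/2\le e^\varepsilon\mathbb P_0(E)+\delta.$$

In case (ii), this holds for every $K$. Any event of the infinite view can be approximated under $\mathbb P_0+\mathbb P_1$ by events in $\bigcup_K\mathcal F_K$, so the inequality extends to it. ∎

**Remark 3.5.** The proof uses only that $\log\varphi$ is $1/b$-Lipschitz, so it also covers Student's $t$ noise. Part (i) does not depend on how the agents move, provided that the data enter only through consensus points. It remains valid if agents are clipped or if other units send arbitrary messages. It also applies to any other softmax average of public vectors whose scores have sensitivity $1/n$ and carry such noise.

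### 3.3 Sharpness

The factor $\sqrt d$ and the singularity at $b=1/\alpha$ are both necessary, even when the agents are hidden.

**Theorem 3.6.** Let Assumption 2.1 hold with $\alpha b>1$. For all $n$ and $d$, there are a compactly supported $\rho_0$ and a loss with values in $[0,1]$ such that the following holds. If the release of $Z_0^i$ alone is $(\varepsilon,\delta)$-private for every $M$, then
$$\varepsilon+\delta\gtrsim\min\Big\{1,\frac{\sqrt d}{n\,(b-1/\alpha)}\Big\}.$$

*Proof.* Let $\rho_0$ be uniform on the $d+1$ vertices of a simplex, and form $m=\lceil d/2\rceil$ disjoint pairs of vertices. Put
$$\Delta=\min\Big\{\frac1{2n},\frac{b-1/\alpha}{\sqrt d}\Big\}.$$
Let $\mathcal L(\cdot,0)=1/2$. Let $\mathcal L(\cdot,1)$ equal $1/2-n\Delta$ at the first vertex of each pair and $1/2+n\Delta$ at the second. We compare the list of $n$ zeros with the list in which one zero is replaced by $1$.

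The barycentric coordinates of $Z_0^i$ show which vertex of each pair carries more weight. This gives $m$ bits. The numbers of agents at the vertices are independent of the oracle noise and asymptotic to $M/(d+1)$. The tail of $w$ is regularly varying with index $-a$, where $a<1$. After a common normalization, the sums of the $w_\ell$ at the vertices therefore converge jointly to i.i.d. positive $a$-stable variables [15, Section XIII.6].

In the limit, the bits are independent, and they are fair for the first list. For the second list, each bit records the sign of $e^{\alpha\Delta}S-e^{-\alpha\Delta}S'$, with $S,S'$ i.i.d. positive $a$-stable. This variable is strictly stable with skewness $\tanh(\Delta/b)$. By Zolotarev's formula [27], it is positive with probability $1/2+\beta$, where
$$\beta=\frac1{\pi a}\arctan\Big(\tanh(\Delta/b)\tan\frac{\pi a}2\Big).$$
We have $\Delta/b\le1-a$ and $\tan(\pi a/2)\ge2a/(\pi(1-a))$. Hence
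$$\beta\gtrsim\frac{\Delta}{b(1-a)}=\frac\Delta{b-1/\alpha}.$$

The total variation distance between $m$ fair bits and $m$ bits of bias $\beta$ is at least a constant times $\min\{1,\beta\sqrt m\}$. Privacy bounds this distance by $\varepsilon+\delta$, which proves the claim. ∎

Below the threshold, privacy can be restored by increasing $n$ with $M$. The required exponent is
$$\chi^*=\min\{1/2,\,(1-\alpha b)_+\}.$$

**Theorem 3.7.** Let Assumption 2.1 hold. Fix $d$, $\alpha$, the noise law and $K<\infty$. Let $n=\lceil M^\chi\rceil$ with $\chi\ge0$, and let $M\to\infty$.

(i) If $b>0$ and $\chi>\chi^*$, then for all $\varepsilon,\delta>0$ the scheme is eventually $(\varepsilon,\delta)$-private for $K$ rounds, for every loss with values in $[0,1]$.

(ii) If $\chi<\chi^*$ and $\rho_0$ is uniform on $[-1,1]^d$, there are such a loss and two lists differing in one record that are distinguished, with probability tending to one, by the sign of the first coordinate of $Z_0^i$.

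*Proof.* For (i), repeat the proof of Theorem 3.4(i). If $a<2$, apply Proposition 3.3 with $\theta\in[1,2]$ such that $\theta>a$ and $1-1/\theta<\chi$. This gives $B=O(M^{1-1/\theta}/n)\to0$. If $a\ge2$, use instead $\|\mathcal R\|_{L^p}\le a\sqrt{pM}$, which follows from (1.1). This gives $B=O(\sqrt M/n)\to0$.

For (ii), choose $\theta\in(1,2]$ with $\theta<a$ and $1-1/\theta>\chi$. On the cube, let $\mathcal L(x,z)=(1-zx_1)/2$ for $z\in\{-1,0,1\}$. Let one record be $z=\pm1$ and let all the others be zero. The first coordinate of $Z_0^i$ has the sign of
$$\sum_\ell w_\ell\,x_1^\ell\exp\big(\alpha zx_1^\ell/(2n)\big),$$
where $x_1^\ell$ is the first coordinate of $X_0^\ell$.

The summands are i.i.d., with $\theta$-th moments bounded uniformly in $n$. Their mean has the sign of $z$ and absolute value at least $\alpha\mathbb E[w]/(6n)$. For independent centred variables, $\mathbb E|\sum_\ell Y_\ell|^\theta\le2\sum_\ell\mathbb E|Y_\ell|^\theta$ [2]. The sum therefore deviates from its mean by $O(M^{1/\theta})=o(M/n)$ in probability. ∎

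For $\alpha b\le1/2$, a consensus point thus has the same exponent as the release of all $M$ function values.

## 4 Global convergence of the private scheme

We now take $\Xi$ to be Laplace distributed with scale $b$. The largest of the $M$ oracle errors is of order $b\log M$. Nevertheless, the quantitative Laplace principle of [17, 3] survives uniformly in $M$, with $1/b$ in place of $\alpha$.

**Lemma 4.1.** Let $\alpha b>1$, and fix the positions of a swarm. Let $\mathcal I,\mathcal J$ be disjoint sets of its agents, with $|\mathcal I|\ge2$. Suppose that $f_i(X^j)\ge f_i(X^\ell)+\gamma$ for all $j\in\mathcal J$ and $\ell\in\mathcal I$. Then the total normalized weight of $\mathcal J$ has expectation at most
$$\frac{3M}{(1-a)|\mathcal I|}\,e^{-\gamma/b}.$$

*Proof.* Since $\mathbb P(w>t)\le t^{-a}$, we have $\mathbb E[\min\{1,cw\}]\le c^a/(1-a)$ for $c>0$. The normalized weight of $j\in\mathcal J$ is at most $\min\{1,cw_j\}$, with $c=e^{-\alpha\gamma}/\max_{\ell\in\mathcal I}w_\ell$ independent of $w_j$. Writing $\nu=|\mathcal I|$, we find
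$$e^{\gamma/b}\,\mathbb E[c^a]=\mathbb E\Big[\min_{\ell\in\mathcal I}e^{\Xi_\ell/b}\Big]=\int_0^1(1-t/2)^\nu dt+\int_1^\infty(2t)^{-\nu}dt\le\frac3\nu.$$
Summing over $j$ completes the proof. ∎

Suppose that $W$ satisfies Assumption 2.2 and does not have the eigenvalue $-1$. Then
$$\Gamma=1+\sum_{t\ge0}\|W^{t+1}-W^t\|_\infty<\infty.$$

Let $\rho_0$ be uniform on $[-R,R]^d$. Let $f$ be a $G$-Lipschitz function, for instance the population loss, with a minimizer satisfying $\|x^*\|_\infty\le R/2$. Fix $0<r\le R/(8\Gamma)$ and $q>0$ such that
$$f(x)\ge f(x^*)+q\ \text{ if }\|x-x^*\|_\infty>r,\qquad\max_i|f_i-f|\le q/8\ \text{ on }[-2R,2R]^d.\tag{4.1}$$
The inverse continuity assumption of [3] gives the first condition for every $r$, with a suitable $q$. The second requires the local data to be representative.

**Theorem 4.2.** In this setting, let $\varrho\in(0,1)$ and $m=\lceil16GR/q\rceil$. Suppose that
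$$M\ge8m^d\log\frac{3Nm^d}\varrho,\qquad\sigma\le\frac{\varrho\lambda}{6m\sqrt{2\log(2NMd)}},\qquad\frac2\alpha\le b\le\frac q{2\log(Nm^{d+2}/(\lambda\varrho))}.$$
Then all agents and tracking variables converge almost surely to a common point $X_\infty$. With probability at least $1-\varrho$,
$$\|X_\infty-x^*\|_\infty\le19\,\Gamma r/\lambda.$$

*Proof.* By [3, Theorem 2.9], a common limit exists almost surely when $4\sigma\sqrt{\log(\sqrt2M)}<\lambda$, which holds here. The proof of that theorem uses only that each consensus point is a convex combination of the local agents. It therefore applies to local objectives.

Put $r_0=4R/m$. Since (4.1) implies $q\le Gr$, we have $r_0\le q/(4G)\le r/4$. Partition $[-R,R]^d$ into $m^d$ cubes of side $r_0/2$. By Chernoff's bound, with probability at least $1-\varrho/3$, each cube initially contains at least $M/(2m^d)\ge2$ agents of each unit.

Next, define
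$$\xi_k^*=\max_{\ell\le NM}\|\xi_k^\ell\|_\infty,\qquad\bar d_k=2R\prod_{t<k}(1-\lambda+2\sigma\xi_t^*),\qquad S=\sigma\sum_{k\ge0}\xi_k^*\bar d_k.$$
By (2.2), $d^i_k\le\bar d_k$. Since $\sigma\mathbb E[\xi_k^*]\le\varrho\lambda/(6m)$, summing a geometric series gives $\mathbb E[S]\le2R\varrho/(3m)$. Thus $S\le r_0/2$ with probability at least $1-\varrho/3$. We work on these two events, which are independent of the oracle noise.

Let $k^*\ge0$ be the largest integer with $(1-\lambda)^{k^*}R\ge8\Gamma r$. Fix $k\le k^*$, and suppose that all consensus points of earlier rounds lie within $2r$ of $x^*$ in the maximum norm. Stacking the units, (2.1) gives
$$Z_t=\widehat C_t+\sum_{j<t}(W^{t-j}-W^{t-j-1})\widehat C_j.$$
Hence $\|Z^i_t-x^*\|_\infty\le2\Gamma r$ for $t<k$. Unrolling the agent update, we obtain
$$X_k^\ell-x^*=(1-\lambda)^k(X_0^\ell-x^*)+e_k^i+\tilde e_k^\ell,\qquad\|e_k^i\|_\infty\le2\Gamma r,\quad\|\tilde e_k^\ell\|_\infty\le S,$$
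where $e_k^i$ is common to the agents of unit $i$. In particular, all agents lie in $[-2R,2R]^d$.

The point $x^*-(1-\lambda)^{-k}e_k^i$ lies in $[-R,R]^d$. The agents that started in its cube are now within $r_0$ of $x^*$. Call this set $\mathcal I$, and let $\mathcal J$ be the set of agents farther than $r$ from $x^*$. By (4.1), Lemma 4.1 applies with $\gamma=q/2$. The conditional expected weight of $\mathcal J$ is therefore at most $12m^de^{-q/(2b)}$. If this weight is at most $r/(3R)$, then $\|\widehat C_k^i-x^*\|_\infty\le2r$.

We have $R/r\le m/16$ and $k^*+1\le R/(\lambda r)$. By Markov's inequality, the probability that the induction fails at some unit and round is at most
$$36N(k^*+1)\frac Rr\,m^de^{-q/(2b)}\le\frac\varrho3.$$
Otherwise, the average $\overline Z_k=\frac1N\sum_iZ_k^i=\frac1N\sum_i\widehat C_k^i$ satisfies $\|\overline Z_{k^*}-x^*\|_\infty\le2r$.

It remains to bound the later motion. The increment $\overline Z_{k+1}-\overline Z_k$ is the average over $i$ of $\widehat C^i_{k+1}-(1-\lambda)\widehat C^i_k-\lambda Z^i_k$. Each of these vectors is a convex combination of
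$$(1-\lambda)(X^\ell_k-\widehat C^i_k)+\sigma(X^\ell_k-\widehat C^i_k)\odot\xi^\ell_k,\qquad\ell\in\mathcal M_i,$$
so its maximum norm is at most $\bar d_{k+1}$. The recursion $\bar d_{k+1}=(1-\lambda)\bar d_k+2\sigma\xi_k^*\bar d_k$ now gives
$$\|X_\infty-\overline Z_{k^*}\|_\infty\le\sum_{k>k^*}\bar d_k\le\frac{2R(1-\lambda)^{k^*+1}+2S}\lambda\le\frac{17\,\Gamma r}\lambda.$$
Adding $2r$ proves the theorem. ∎

**Corollary 4.3.** In Theorem 4.2, take the largest admissible $b$ and any $\alpha\ge2/b$. Suppose also that each $\mathcal L(\cdot,z)$ is $G$-Lipschitz and that $\sigma\le\lambda/(12\sqrt p)$. If $\varepsilon\in(0,1]$ and
$$n\ge\frac{6c_1\Lambda\,GR\sqrt d}{\varepsilon q\sqrt\lambda}\,\log\frac{Nm^{d+2}}{\lambda\varrho},$$
then the same run is $(\varepsilon,\delta)$-private for infinitely many rounds. Privacy holds for all data, whether or not they satisfy (4.1).

*Proof.* The bounds on $\sigma$ give $\vartheta_p\le1-\lambda/2$, and $b-1/\alpha\ge b/2$. Apply Theorem 3.4(ii). ∎

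**Remark 4.4.** The swarms in Corollary 4.3 are exponentially large in $d$, but $n$ is only of order $d^{3/2}$ up to logarithms. Composition over the individual evaluations would require exponentially many records. We do not claim that the exponent $3/2$ is optimal among all private algorithms. Releasing only the best agent avoids the factor $\sqrt d$ by report-noisy-max [14]. Theorem 3.6 shows that, in the worst case, no finite $\alpha$ does so.

## 5 Concluding Remarks

Exchanging consensus points does not by itself protect local data. Under Assumption 2.1, it does so uniformly in the swarm size exactly when the tail scale of the oracle noise exceeds the temperature $1/\alpha$. Laplace noise of scale at least $2/\alpha$, calibrated as in Theorem 3.4, makes decentralized CBO private without changing its dynamics or its communication.

Several questions remain open. We have not determined the optimal logarithmic factors, nor whether pure differential privacy holds uniformly in $M$ above the threshold. Our convergence theorem needs weak diffusion and similar local objectives, although Theorem 3.4(i) needs neither. Finally, the analysis assumes exact arithmetic, and rounding the messages might reduce the factor $\sqrt d$.

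## 6 AI Methodology

An AI system chose the question, developed the proofs and wrote the text. No numerical experiments or formal verification were carried out.

## References

[1] S. Artstein, K. Ball, F. Barthe, A. Naor. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.* 17, 2004.

[2] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

[3] S. Bellavia, M. Fornasier, G. Malaspina, T. Roith. Consensus of consensus: decentralized consensus-based optimization. arXiv:2611.27433, 2026.

[4] S. Bellavia, G. Malaspina. A discrete consensus-based global optimization method with noisy objective function. *J. Optim. Theory Appl.* 206, 2025.

[5] G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 2005.

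[6] N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[7] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

[8] S. Bonandin, K. Riedl, S. Veneruso. Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654, 2025.

[9] J. A. Carrillo, Y.-P. Choi, C. Totzeck, O. Tse. An analytical framework for a consensus-based global optimization method. *Math. Models Methods Appl. Sci.* 28, 2018.

[10] J. A. Carrillo, N. García Trillos, S. Li, Y. Zhu. FedCBO: reaching group consensus in clustered federated learning through consensus-based optimization. *J. Mach. Learn. Res.* 25, 2024.

[11] J. A. Carrillo, S. Jin, L. Li, Y. Zhu. A consensus-based global optimization method for high dimensional machine learning problems. *ESAIM Control Optim. Calc. Var.* 27, 2021.

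[12] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

[13] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

[14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.

[15] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[16] M. Fornasier, H. Huang, J. Klemenc, G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.

[17] M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. *SIAM J. Optim.* 34, 2024.

[18] J. Liu, K. Talwar. Private selection from private candidates. *STOC*, 2019.

[19] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

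[20] G. L. O'Brien. A limit theorem for sample maxima and heavy branches in Galton–Watson trees. *J. Appl. Probab.* 17, 1980.

[21] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27, 2017.

[22] G. Qiao, W. J. Su, L. Zhang. Oneshot differentially private top-$k$ selection. *ICML*, 2021.

[23] A. Rane, S. Yamana, P. Ramanan, S. Ramesh, A. Deep. Privacy-aware collaborative and distributed Bayesian optimization. arXiv:2607.11600, 2026.

[24] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 2009.

[25] J. Wang, Y. Tang. Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: sampling geometry, convergence, and privacy guarantees. arXiv:2611.01373, 2026.

[26] L. Wang, I. Pinelis, D. Song. Differentially private fractional frequency moments estimation with polylogarithmic space. *ICLR*, 2022.

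[27] V. M. Zolotarev. *One-dimensional Stable Distributions*. American Mathematical Society, 1986.
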